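# Limits to Improving Sample Eigenvalues at Ties in Functional Spectral Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the sample eigenvalues and singular values of an operator built from functional data can be improved near a spectral value of multiplicity $m$. Risk is the worst-case mean absolute error in the root-$T$ local limit, with $m$ fixed as the sample size $T$ grows. Let $U$ be the Gaussian limit of the sample operator on the tied subspace. The largest of the tied sample eigenvalues has risk at least of order $\|\mathbb EU^2\|^{1/2}$. I show that adding simulated imaginary noise gives risk at most $\|\mathbb E\,U\otimes U\|^{1/2}$, up to logarithmic factors in $m$, for any consistently estimable long-run variance. When $U$ has uncorrelated entries, I prove a lower bound that matches up to logarithmic factors. In that case the largest possible improvement has exact order $m^{1/4}$, and a Gaussian ARMA process attains it. For arbitrary $U$ the improvement is at most of order $m^{1/4}\sqrt{\log m}$. The lower bounds hold in the Gaussian limit experiment and carry over to all estimators for a class of Gaussian functional time series.

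**Keywords:** repeated eigenvalues, local asymptotic minimax risk, long-run variance, functional time series, information percolation

## 1 Introduction

Eigenvalues of variance operators and singular values of covariance operators are basic summaries of functional data, and they are almost always estimated by their sample counterparts. Extending Dauxois et al. (1982), Hu (n.d., Theorems 3 and 5) derives the limit laws of these estimators while allowing both weak dependence and repeated spectral values. At a value of multiplicity $m$, the limit is the spectrum of an $m\times m$ symmetric Gaussian matrix $U$.

In functional principal component analysis (FPCA) of i.i.d. Gaussian data, a tie forces $U$ to be rotation invariant. Hu's framework removes this restriction. Scores with the same variance may have different autocorrelations, and pairs of scores with the same covariance may have different variances. This paper shows that the sample eigenvalues can then be far from optimal, and determines how far.

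At an exact tie one could average the $m$ sample values, but the average fails when the true values are a large multiple of $T^{-1/2}$ apart. I therefore take the worst case over such local alternatives. The limiting problem is to estimate the eigenvalues of an arbitrary symmetric matrix $\Theta$ from $\Theta+U$. Its analysis involves two quantities,
$$\sigma=\|\mathbb EU^2\|^{1/2}\qquad\text{and}\qquad\omega=\|\mathbb E\,U\otimes U\|^{1/2}.$$
The largest sample eigenvalue has risk at least of order $\sigma$. I prove three results.

1. For every covariance structure, a simple estimator recovers all $m$ eigenvalues with error at most $\omega$, up to logarithmic factors.
2. If the entries of $U$ are uncorrelated, as they are for independent score series, no estimator in the limiting problem improves on $\omega$ by more than a power of $\log m$. The variances of the entries are arbitrary.
3. For uncorrelated entries, the greatest factor by which the largest sample eigenvalue can be improved has exact order $m^{1/4}$. For general $U$ it is at most of order $m^{1/4}\sqrt{\log m}$.

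The closest earlier result that I know is due to Thépaut & Verzelen (2021, Corollary 2.3 and Proposition 2.5). For a $p\times q$ matrix in i.i.d. Gaussian noise, they show that the minimax rate for the top singular value is $(pq)^{1/4}$, whereas the plug-in error has order $\sqrt p+\sqrt q$. These are the orders of $\omega$ and $\sigma$ for one particular variance pattern. The present bounds cover every variance pattern and every ordered eigenvalue, and the upper bound also covers every correlation structure. Within FPCA, Holzmann & Wilk (2026) give eigenvalue lower bounds in terms of the sample size and the observation grid, which is a different question.

Several ideas are borrowed. Imaginary noise was used for bias correction by Stefanski (1989). Chen et al. (2021) and Bordenave et al. (2023) show that asymmetry reduces eigenvalue bias for low-rank signals. Alt et al. (2021) relate the spectral radius of a non-Hermitian random matrix to that of its variance profile, and Bordenave et al. (2022) control spectral radii through characteristic polynomials. The quantity $\omega$ is the operator Hilbert space norm of Pisier (1996). The lower bound combines random-sign mixtures (Ingster & Suslina 2003) with information percolation (Polyanskiy & Wu 2020, Abbe & Boix-Adserà 2020). It also uses long cycles that agree locally but have different spectra, as in Jin et al. (2023). The step specific to this paper is to embed such cycles in an arbitrary variance profile.

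## 2 Preliminaries

Throughout, $m\ge2$ and $\ell=\log(2m)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$. Between matrices, $\otimes$ is the Kronecker product. For a complex $m\times m$ matrix $M$, let $\lambda_1(M)\ge\dots\ge\lambda_m(M)$ be the ordered **real parts** of its eigenvalues.

A centered real symmetric Gaussian matrix can be written $U=\sum_ag_aA_a$, with symmetric $A_a$ and independent standard normal $g_a$. Put $\eta(B)=\mathbb E\,UBU$. Then $\sigma^2=\|\eta(I)\|$, while $\omega^2$ is the norm of $\eta$ acting on matrices with the Hilbert–Schmidt norm. This description and the inequalities $\pm2\,U\otimes U\preceq U^2\otimes I+I\otimes U^2$ give
$$\omega\le\sigma\le m^{1/4}\omega .$$

The *variance profile* of $U$ is $S=(\mathbb EU_{ij}^2)$. I say that $U$ has *uncorrelated entries* if the $U_{ij}$, $i\le j$, are uncorrelated. In that case $\eta(B)_{ii}=\sum_jS_{ij}B_{jj}$ and $\eta(B)_{ij}=S_{ij}B_{ji}$ for $i\ne j$, so
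$$\sigma^2=\max_i\sum_jS_{ij},\qquad\omega^2=\|S\|.$$

The proofs use the following known results.

**(F1)** $\mathbb E\|U\|\le\sigma\sqrt{2\ell}$ (Tropp 2015, Theorem 4.1.1). For uncorrelated entries, $\mathbb E\|U\|\le C(\sigma+\sqrt\ell\max_{ij}S_{ij}^{1/2})$ (Bandeira & van Handel 2016).

**(F2)** If $X_i$ are independent positive semi-definite $d\times d$ matrices with $\|X_i\|\le L$, then for $t>0$,
$$\mathbb E\Big\|\sum_iX_i\Big\|\le\frac{e^t-1}{t}\Big\|\sum_i\mathbb EX_i\Big\|+\frac{L\log d}{t}$$
(Tropp 2015, Theorem 5.1.1).

**(F3)** The logarithm of the spectral radius of a holomorphic matrix-valued function is subharmonic (Vesentini 1968).

**(F4)** A square matrix with positive entries can be made doubly stochastic by scaling its rows and columns (Sinkhorn 1964). A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$ (Egorychev 1981, Falikman 1981).

**(F5)** A polynomial $p$ of degree two in independent uniform signs satisfies $\|p\|_{L^k}\le(k-1)\|p\|_{L^2}$ for $k\ge2$ (O'Donnell 2014, Theorem 9.21).

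## 3 Estimation Near a Repeated Spectral Value

Let $A$ be a compact self-adjoint operator on a real separable Hilbert space. Let $\lambda>0$ be an eigenvalue of multiplicity $m$, with orthonormal eigenvectors $v_1,\dots,v_m$, and write $[B]=(\langle v_i,Bv_j\rangle)_{i,j\le m}$. At sample size $T$, the true base operator is $A_T$ and its estimator is $\widehat A$. Both are compact and self-adjoint. Their eigenvalues at the $m$ ranks that $\lambda$ occupies in the spectrum of $A$ are denoted by $\lambda_{T,j}$ and $\widehat\lambda_j$, in descending order.

**Assumption 1.** *As $T\to\infty$, $\|A_T-A\|+\|\widehat A-A\|=O_p(T^{-1/2})$,*
$$\sqrt T\,[A_T-A]\to\Theta,\qquad\sqrt T\,[\widehat A-A_T]\to_dU=[\mathcal U],$$
*where $\mathcal U$ is a centered Gaussian self-adjoint Hilbert–Schmidt operator with variance operator $K$. An estimator $\widehat K$ satisfies $\|\widehat K-K\|\to_p0$.*

For $A_T=A$, this follows from Hu's central limit assumption together with a consistent long-run variance estimator.

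Section 5 reduces the problem to observing $\Theta+U$. Define the minimax risk and the risk of the largest sample eigenvalue by
$$\mathcal R_j=\sup_F\,\inf_\delta\,\max_{\Theta\in F}\mathbb E|\delta(\Theta+U)-\lambda_j(\Theta)|,\qquad\mathcal R^{\rm sam}=\sup_\Theta\mathbb E|\lambda_1(\Theta+U)-\lambda_1(\Theta)|.$$
Here $\delta$ ranges over randomized estimators and $F$ over finite sets of symmetric matrices, as in the local asymptotic minimax theorem. A lower bound on $\mathcal R_j$ also bounds the supremum risk of every estimator.

Weyl's inequality, the choice $\Theta=0$, and the symmetry of the law of $U$ give
$$c\sigma\le\tfrac12\mathbb E\|U\|\le\mathcal R^{\rm sam}\le\mathbb E\|U\|.\tag{1}$$
The first inequality uses $\mathbb E\|Ux\|\ge(2/\pi)^{1/2}(\mathbb E\|Ux\|^2)^{1/2}$. Thus the exact tie is the worst case for the sample eigenvalue, up to a factor of two.

### 3.1 Functional Principal Component Analysis

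Let $A$ be the variance operator of a stationary mean-zero series $X_t$, and let $K$ be the long-run variance of $X_t\otimes X_t$. Suppose that the $m$ score series $\langle X_t,v_i\rangle$ are mutually independent, with autocovariances $\gamma_i(h)$. Then $U$ has uncorrelated entries. For Gaussian scores,
$$S=G+\operatorname{diag}(G),\qquad G_{ij}=\sum_h\gamma_i(h)\gamma_j(h).\tag{2}$$

**Example 1.** Let $\lambda=1$ and $\phi=\sqrt{(m-1)/(m+1)}$. The first score is a Gaussian AR(1) process with coefficient $\phi$ and variance one. Each of the other $m-1$ scores is a Gaussian AR(1) process with coefficient $\phi$ and variance $m^{-1/2}$, plus Gaussian white noise of variance $1-m^{-1/2}$. The remaining scores are Gaussian white noises with summable variances below one. All these components are independent. Since $\sum_{h\ne0}\phi^{2|h|}=m-1$,
$$G_{ij}=1+(m-1)\beta_i\beta_j,\qquad\beta=(1,m^{-1/2},\dots,m^{-1/2}).$$

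### 3.2 Singular Value Decomposition

If $A$ is not self-adjoint and $Au_i=\lambda w_i$ for orthonormal singular vectors, replace $A$ by $\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$, and likewise for $A_T$ and $\widehat A$. The positive eigenvalues are now the singular values, and $v_i=(u_i,w_i)/\sqrt2$.

Consider the covariance operator of i.i.d. centered Gaussian pairs $(Y_t,X_t)$. Suppose that the score pairs $(\langle Y_t,u_i\rangle,\langle X_t,w_i\rangle)$ are independent across $i$, with variances $a_i,b_i$ satisfying $a_ib_i>\lambda^2$. Then $U$ has uncorrelated entries, and
$$S=G+\operatorname{diag}(G),\qquad G_{ij}=\tfrac14(a_ib_j+a_jb_i+2\lambda^2).\tag{3}$$

**Example 2.** Take $\lambda=1/2$, $a=(\sqrt m,1,\dots,1)$ and $b=(1,\dots,1)$, with all other coordinates independent of these scores.

## 4 Asymptotic Theory

### 4.1 An Estimator with Imaginary Noise

Let $\widehat v_1,\dots,\widehat v_m$ be orthonormal sample eigenvectors for $\widehat\lambda_1,\dots,\widehat\lambda_m$. Use this basis to restrict $\widehat K$ to symmetric $m\times m$ matrices, and take the positive part of the resulting quadratic form. Draw a centered Gaussian symmetric matrix $\widehat U'$ with that variance operator. Define
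$$\widetilde\lambda_j=\lambda_j\Big(\operatorname{diag}(\widehat\lambda_1,\dots,\widehat\lambda_m)+\mathrm i\,T^{-1/2}\widehat U'\Big),\qquad\mathrm i=\sqrt{-1}.\tag{4}$$
The matrix in (4) is complex symmetric rather than Hermitian. In the limit the estimator becomes $\lambda_j(\Theta+N)$, where $N=U+\mathrm iU'$ and $U'$ is an independent copy of $U$. Put
$$\mathcal R^{\rm im}=\sup_\Theta\mathbb E|\lambda_1(\Theta+N)-\lambda_1(\Theta)|,$$
so that $\mathcal R_1\le\mathcal R^{\rm im}$.

**Theorem 1.** *For every centered symmetric Gaussian matrix $U$,*
$$\mathcal R^{\rm im}\le C\omega\sqrt\ell,\qquad\sup_\Theta\mathbb E\max_j|\lambda_j(\Theta+N)-\lambda_j(\Theta)|\le C\omega\,\ell^{3/2}.$$
*If $U$ has uncorrelated entries, then also $\mathcal R^{\rm im}\le C\|S\|_1^{1/2}$.*

The theorem places no condition on the rank, size or eigenvalue gaps of $\Theta$. The gain arises because $\mathbb E\,NBN=0$ for every $B$, which cancels the second-order term that biases the sample eigenvalues.

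### 4.2 Lower Bounds

**Theorem 2.** *If $U$ has uncorrelated entries, then*
$$\mathcal R_j\ge c\,\omega/\ell^3\quad\text{for every }j,\qquad\text{and}\qquad\mathcal R_1\ge c\,\|S\|/\|S\|_{HS}^{1/2}.$$

Three comments are in order.

1. For uncorrelated entries, the largest row sum of $S$ governs the sample eigenvalue, while the largest eigenvalue of $S$ governs the best estimator, both up to logarithmic factors.
2. The second bound comes from hiding a signal against $\Theta=0$. It is polynomially too weak when $S$ is, for example, the adjacency matrix of a large sparse regular graph. The first bound instead compares two nonzero signals whose entries have the same magnitudes and the same products around every short cycle.
3. Some logarithmic factor is needed in Theorem 1. The proof of Theorem 2 shows that $\mathcal R_1\ge c\sqrt\ell$ when $S=I$.

The logarithms disappear in the following cases of Section 3.

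**Corollary 1.** *Under (2), if the sequences $\gamma_1,\dots,\gamma_m$ span a space of dimension $q$, then*
$$c\,(\|G\|/q)^{1/2}\le\mathcal R_1\le\mathcal R^{\rm im}\le C\,(q\|G\|)^{1/2}.$$
*Under (3), $\mathcal R_1\asymp\mathcal R^{\rm im}\asymp(\|a\|\,\|b\|)^{1/2}$, where the norms are Euclidean.*

### 4.3 The Largest Possible Improvement

**Theorem 3.**

1. *For every centered symmetric Gaussian matrix $U$, $\mathcal R^{\rm sam}\le Cm^{1/4}\sqrt\ell\;\mathcal R_1$.*
2. *If $U$ has uncorrelated entries, $\mathcal R^{\rm sam}\le Cm^{1/4}\,\mathcal R_1$.*
3. *In Examples 1 and 2, $\mathcal R^{\rm sam}\asymp m^{3/4}$ and $\mathcal R_1\asymp\mathcal R^{\rm im}\asymp m^{1/2}$.*

For FPCA of i.i.d. Gaussian data, Corollary 1 and (F1) show that all three risks have order $\lambda\sqrt m$. The serial dependence in Example 1 therefore leaves the order of the optimal risk unchanged, but multiplies the risk of the sample eigenvalue by $m^{1/4}$.

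## 5 Limit Theorems

This section connects the preceding risks with functional data.

**Theorem 4.** *Under Assumption 1, jointly in $j$,*
$$\sqrt T(\widehat\lambda_j-\lambda_{T,j})\to_d\lambda_j(\Theta+U)-\lambda_j(\Theta),\qquad\sqrt T(\widetilde\lambda_j-\lambda_{T,j})\to_d\lambda_j(\Theta+N)-\lambda_j(\Theta).$$

The first limit is the local form of Hu's result; see also Eaton & Tyler (1991). The multiplicity need not be known. Hu's rule groups sample eigenvalues within $c_T$ of a chosen one, where $c_T\to0$ and $\sqrt Tc_T\to\infty$, and it selects the correct group with probability tending to one.

An estimator could use features of the data other than $\widehat A$. Under the next assumption, this does not evade the lower bounds. Let $Z_t$ collect the $m$ scores of Section 3.1 or the $2m$ scores of Section 3.2. Its coordinates need not be independent.

**Assumption 2.** *The data form a stationary centered Gaussian process, $\widehat A$ is the sample variance or covariance operator, and Assumption 1 holds with $A_T=A$. The series $Z_t$ is independent of the remaining coordinates. Its autocovariances are absolutely summable and its spectral density matrix is everywhere positive definite.*

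Both examples satisfy this assumption.

**Theorem 5.** *Under Assumption 2, for each symmetric $\Theta$ and all large $T$ there is a stationary Gaussian law $\mathbb P_{T,\Theta}$, obtained by changing the spectral density of $Z_t$ by $O(T^{-1/2})$, such that Assumption 1 holds with that $\Theta$. Every sequence of estimators $\delta_T$ based on the full sample satisfies*
$$\sup_{F\text{ finite}}\ \liminf_{T\to\infty}\ \max_{\Theta\in F}\ \mathbb E_{T,\Theta}\sqrt T\,|\delta_T-\lambda_{T,j}|\ \ge\ \mathcal R_j .$$

## 6 Discussion

The long-run variance is usually estimated only to obtain standard errors. Near a tie it can also improve the point estimates, by a factor that grows like the fourth root of the multiplicity in the most favorable case.

The results have three limitations. The logarithmic factors in Theorems 1 and 2 do not match in general. For correlated entries I prove the upper bound in terms of $\omega$ and the bound on the improvement, but not that $\omega$ is optimal. Finally, $T$ tends to infinity with $m$ fixed. The constants do not depend on $m$, but the sample size needed for the limit to be accurate may.

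## SUPPLEMENTARY MATERIAL

### A. Proof of Theorem 1

Write $\theta_j=\lambda_j(\Theta)$, $R(z)=(zI-\Theta)^{-1}$ and $d(z)=\min_j|z-\theta_j|$.

**Lemma 1.** *Let $\Delta$ be the maximum of $d(z)$ over all eigenvalues $z$ of $\Theta+\zeta N$ and all complex $|\zeta|\le25$. Then $\mathbb E\Delta\le C\omega\sqrt\ell$.*

*Proof.* Write $N=\sum_a(g_a+\mathrm ig'_a)A_a$. Fix $k\ge2$ and $R=R(z)$, and for $\mathbf a=(a_1,\dots,a_k)$ put $M_{\mathbf a}=RA_{a_1}\cdots RA_{a_k}$. Wick's formula for circular Gaussians and the Cauchy–Schwarz inequality give
$$\mathbb E\|(RN)^k\|_{HS}^2=2^k\sum_{\tau}\sum_{\mathbf a}\langle M_{\mathbf a},M_{\mathbf a\circ\tau}\rangle\le2^kk!\sum_{\mathbf a}\|M_{\mathbf a}\|_{HS}^2,$$
where $\tau$ ranges over permutations of $\{1,\dots,k\}$. The last sum is $\operatorname{tr}\Psi^k(I)$ for $\Psi(B)=R\eta(B)R^*$. On Hilbert–Schmidt matrices, $\Psi$ has norm at most $\omega^2/d(z)^2$. Hence
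$$\mathbb E\|(R(z)N)^k\|_{HS}^2\le m\,k!\,(2\omega^2)^k\,d(z)^{-2k}.$$

Suppose that $\Delta>t$. Then $\zeta R(z_0)N$ has eigenvalue one for some $|\zeta|\le25$ and some $z_0$ with $d(z_0)>t$. It follows that $\|(R(z_0)N)^k\|_{HS}\ge25^{-k}$. The squared norm is subharmonic in $z$, so averaging over the disk of radius $t/2$ about $z_0$ gives
$$25^{-2k}\le\frac4{\pi t^2}\int_{d(z)\ge t/2}\|(R(z)N)^k\|_{HS}^2\,\mathrm d^2z .$$
Since $\int_{d\ge t/2}d^{-2k}\le m\pi(t/2)^{2-2k}$, Markov's inequality yields
$$\mathbb P(\Delta>t)\le m^2(5000\,k\,\omega^2/t^2)^k.$$
Take $k=\lceil\ell\rceil$ and integrate the minimum of this bound and one. ∎

**The first bound.** Apply (F3) to $\exp(\Theta+\zeta N)$. It shows that $\zeta\mapsto\lambda_1(\Theta+\zeta N)$ is subharmonic. Since $\zeta N=_dN$ for $|\zeta|=1$, we obtain $\mathbb E\lambda_1(\Theta+N)\ge\theta_1$. Therefore
$$\mathbb E|\lambda_1(\Theta+N)-\theta_1|\le2\,\mathbb E(\lambda_1(\Theta+N)-\theta_1)_+ .\tag{5}$$
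The right side is at most $2\mathbb E\Delta$.

**The second bound.** Lemma 1 places each estimated eigenvalue near some true eigenvalue. The next lemma, applied with $t\downarrow\Delta$, matches their ranks and gives the bound.

**Lemma 2.** *Let $t>0$. If all eigenvalues of $\Theta+\zeta N$ lie in $|\operatorname{Im}z|\le t$ for all $|\zeta|\le25$, then*
$$\max_j|\lambda_j(\Theta+N)-\theta_j|\le t\,(2\log(4m)+1).$$

*Proof.* Rescale so that $t=1$, and let $f(z)=1/(1+e^{-z})$. For $z=u+\mathrm iy$ with $|y|\le1$,
$$|\operatorname{Im}f(z)|=\frac{|\sin y|}{2(\cosh u+\cos y)}\le\frac1{2\cosh u}\le\frac{\cosh u\cos y}{\cosh^2u-\sin^2y}=\operatorname{Re}\operatorname{sech}z.$$
Since $\operatorname{Re}e^{\pm z}>0$ and $1-f(z)=f(-z)$, we also have $\operatorname{Re}f(z)\ge\max\{0,1-e^{-u}\}$.

Fix a real $x$. The function $F(\zeta)=\operatorname{tr}f(\Theta+\zeta N-xI)$ is holomorphic near the disk $|\zeta|\le25$. The function $h(\zeta)=\operatorname{Re}\operatorname{tr}\operatorname{sech}(\Theta+\zeta N-xI)$ is harmonic there, and $|\operatorname{Im}F|\le h$.

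Let $F_k$ be the Taylor coefficients of $F$. For $k\ge1$, the $k$th Fourier coefficient of $\operatorname{Im}F$ on the boundary circle is $25^kF_k/(2\mathrm i)$. Thus $|F_k|\le2\cdot25^{-k}h(0)$, and $|F(1)-F(0)|\le h(0)/12$.

On the real line, $f'\ge\frac14\operatorname{sech}$ and $|f''|\le f'$. These imply $f(u+1)-f(u)\ge\operatorname{sech}(u)/12$. Consequently
$$\operatorname{Re}F(1)\le\sum_if(\theta_i-x+1).$$
Put $L=\log(4m)$ and $x=\theta_j+L+1$. The right side is at most $j-1+me^{-L}=j-3/4$. If $\lambda_j(\Theta+N)>x+L$, the left side is at least $j(1-e^{-L})\ge j-1/4$, a contradiction. Applying the result to $-\Theta$ and $-N$ gives the other direction. ∎

**The third bound.** Assume uncorrelated entries and $S\ne0$, and put $\kappa=8e\|S\|_1$.

**Lemma 3.** *For every complex matrix $R$ with $\kappa\|R\|^2<1$,*
$$\mathbb E|\det(I-RN)|^2\le(1-\kappa\|R\|^2)^{-1}.$$

*Proof.* By the Cauchy–Binet formula,
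$$\det(I-RN)=\sum_{k\ge0}\ \sum_{|\mathcal I|=|\mathcal J|=k}\ \sum_{\pi:\mathcal I\to\mathcal J}\pm\det R_{\mathcal J\mathcal I}\prod_{i\in\mathcal I}N_{i\pi(i)},$$
where $\pi$ ranges over bijections. The $N_{ij}$, $i\le j$, are independent circular Gaussians, so distinct monomials in them are orthogonal. A monomial of degree $k$ arises from at most $2^k$ terms, one for each orientation of its index pairs. No variable occurs in it more than twice, so its second absolute moment is at most $4^k\prod_iS_{i\pi(i)}$. Hence
$$\mathbb E|\det(I-RN)|^2\le\sum_k8^k\sum_{\mathcal I,\mathcal J}|\det R_{\mathcal J\mathcal I}|^2\operatorname{per}S_{\mathcal I\mathcal J}.$$

Every $k\times k$ matrix $M$ satisfies $|\det M|^2\le e^k\operatorname{per}(|M_{ij}|^2)$. Indeed, by continuity and scaling we may assume that $(|M_{ij}|^2)$ is doubly stochastic. Hadamard's inequality then gives $|\det M|\le1$, and (F4) bounds the permanent below by $e^{-k}$.

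Let $Q=(|R_{ij}|^2)$. Its row and column sums are at most $\|R\|^2$, so $\|Q\|\le\|R\|^2$. Expand the permanents and drop the requirement that the indices be distinct. This gives
$$\sum_{\mathcal I,\mathcal J}\operatorname{per}Q_{\mathcal J\mathcal I}\operatorname{per}S_{\mathcal I\mathcal J}\le\frac1{k!}\sum_\tau\ \prod_{\text{cycles }o\text{ of }\tau}\operatorname{tr}(SQ)^{|o|}\le(\|S\|_1\|R\|^2)^k.$$
Summing over $k$ proves the lemma. ∎

Let $z_1,\dots,z_m$ be the eigenvalues of $\Theta+N$, and put
$$D(z)=\det(I-R(z)N)=\prod_j\frac{z-z_j}{z-\theta_j}.$$
Set $t=\sqrt{2\kappa}$ and $x=\theta_1+t$. Lemma 3 and Jensen's inequality give $\mathbb E\log|D(x+\mathrm iy)|\le\kappa/(t^2+y^2)$.

For complex $w$, we have $\int_{\mathbb R}\log|1+w^2/y^2|\,\mathrm dy=2\pi|\operatorname{Re}w|$, and the integral of the absolute value is at most $C|w|$. Therefore
$$\int_{\mathbb R}\log|D(x+\mathrm iy)D(x-\mathrm iy)|\,\mathrm dy=2\pi\sum_j\big(|x-\operatorname{Re}z_j|-(x-\theta_j)\big)=4\pi\sum_j(\operatorname{Re}z_j-x)_+-2\pi\operatorname{tr}U.$$
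Taking expectations by Fubini's theorem gives $\mathbb E\sum_j(\operatorname{Re}z_j-x)_+\le\kappa/(2t)=t/4$. By (5), $\mathcal R^{\rm im}\le5t/2$. ∎

### B. Proof of Theorem 2

**Lemma 4.** *Consider two finitely supported priors on $\Theta$. Suppose that $\lambda_1(\Theta)\le t$ surely under the first, and $\lambda_1(\Theta)\ge t+g$ with probability at least $1/2$ under the second. If the induced laws $P_0,P_1$ of $\Theta+U$ are within $1/4$ in total variation, then $\mathcal R_1\ge g/16$.*

*Proof.* Let $E=\{\delta\ge t+g/2\}$. The two average risks are at least $\frac g2P_0(E)$ and $\frac g2(\frac12-P_1(E))$. Their sum is at least $g/8$. ∎

A mixture of the laws $\mathbb N(\mu,I)$ has chi-square divergence $\mathbb Ee^{\langle\mu,\mu'\rangle}-1$ from $\mathbb N(0,I)$, where $\mu'$ is an independent copy of $\mu$. If this is at most $1/4$, so is the total variation distance. Below, $\xi_i$ are independent uniform signs and $D_\xi=\operatorname{diag}(\xi)$. Let $S^\circ$ be $S$ with its diagonal set to zero.

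**Step 1: comparison with zero.** Comparing $\Theta=0$ with $\frac13S_{ii}^{1/2}e_ie_i^\top$ gives
$$\mathcal R_1\ge c\max_iS_{ii}^{1/2}.\tag{6}$$

Next let $B\ne0$ be a symmetric matrix obtained from $S^\circ$ by setting some entries to zero. Take $\Theta=sD_\xi BD_\xi$ with $s^2=1/(10\|B\|_{HS})$. Since $B$ has nonnegative entries, $\lambda_1(\Theta)=s\|B\|$. By (F5), the chi-square divergence from $\Theta=0$ is
$$\mathbb E\exp\Big(s^2\sum_{i<j}B_{ij}\xi_i\xi_j\Big)-1\le\sum_{k\ge2}(e/10)^k<\tfrac14 .$$
Thus $\mathcal R_1\ge c\|B\|/\|B\|_{HS}^{1/2}$. Taking $B=S^\circ$ and using (6) proves the second assertion of the theorem, because $\|S\|\le\|S^\circ\|+\max_iS_{ii}$. Keeping only one row and the corresponding column gives
$$\mathcal R_1\ge c\sqrt\nu,\qquad\nu=\max_i\|S^\circ e_i\|.\tag{7}$$

When $S=I$, place the value $(\frac12\log m)^{1/2}$ at a uniformly chosen diagonal position. The divergence is $(\sqrt m-1)/m\le1/4$, which proves the third comment after the theorem.

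We now prove the first assertion for $j=1$. Put $\rho=\|S^\circ\|$ and $n=2\lceil\log_2(2m)\rceil$. By (6) and (7), it suffices to show that $\mathcal R_1\ge c\sqrt\rho/n^3$ when $\rho>0$ and $\nu\le\rho/n^6$.

**Step 2: two signals with different top eigenvalues.** Let $W^+$ be the adjacency matrix of the cycle on $n$ vertices. Let $W^-$ be the same matrix with the sign of one edge reversed. The eigenvalues of $W^-$ are $2\cos((2k+1)\pi/n)$. Since $n\ge4$ is even,
$$\|W^-\|=2\cos(\pi/n)\le2(1-4/n^2).$$
Give the indices $i$ independent uniform labels $l_i\in\{1,\dots,n\}$, and set
$$B^\pm_{ij}=S^\circ_{ij}\,W^\pm_{l_il_j}.$$
Then $\mathbb EB^+=2S^\circ/n$, so $\mathbb E\lambda_1(B^+)\ge2\rho/n$.

To bound $\lambda_1(B^-)$, let $M=S^\circ\otimes W^-$ and $|M|=(M^2)^{1/2}$. Let $J$ have columns $x_i=e_i\otimes e_{l_i}$. Then $B^-=J^\top MJ\preceq J^\top|M|J$, so
$$\lambda_1(B^-)\le\Big\|\sum_i|M|^{1/2}x_ix_i^\top|M|^{1/2}\Big\|.$$
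The summands are independent, their means add up to $|M|/n$, and their norms satisfy $x_i^\top|M|x_i\le\|Mx_i\|\le2\nu$. Apply (F2) with $t=n^{-2}$, noting that $\log(mn)\le n$. This gives
$$\mathbb E\lambda_1(B^-)\le\Big(1+\frac1{n^2}\Big)\Big(1-\frac4{n^2}\Big)\frac{2\rho}n+2\nu n^3\le\frac{2\rho}n-\frac{4\rho}{n^3}.$$
We can therefore fix labels for which $\lambda_1(B^+)-\lambda_1(B^-)\ge4\rho/n^3$.

Use the two priors $\Theta=sD_\xi B^\pm D_\xi$ with $s=(4\rho)^{-1/2}$. Their top eigenvalues are constant and differ by at least $2\sqrt\rho/n^3$. It remains to show that the data cannot distinguish them.

**Step 3: reduction to erasures.** This step is the information-percolation comparison, with the proof included for completeness. Let a uniform sign $V$ select the prior. Call $\{i,j\}$ an edge if $B^+_{ij}>0$. Entries outside the edges are independent pure noise. On an edge, the standardized observation is
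$$Y_{ij}=\sqrt{p_{ij}}\,X_{ij}+g_{ij},\qquad X_{ij}=\xi_i\xi_jW^V_{l_il_j}\in\{\pm1\},\qquad p_{ij}=s^2B^+_{ij}\le\tfrac14,$$
with independent standard normal $g_{ij}$.

Consider a single observation $Y=\sqrt p\,X+g$, with conditional densities $\varphi_\pm$. When $\mathbb P(X=1)=r$, let $H(r)$ be the entropy of $X$ and $h(r)$ the differential entropy of $Y$. By the Cauchy–Schwarz inequality, $r\varphi_++(1-r)\varphi_-\ge r(1-r)(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2$. Hence
$$-h''(r)=\int\frac{(\varphi_+-\varphi_-)^2}{r\varphi_++(1-r)\varphi_-}\le\frac{2(1-e^{-p/2})}{r(1-r)}\le-pH''(r).$$
Thus $pH-h$ is concave. Jensen's inequality gives the mutual information bound
$$I(V;Y\mid O)\le p\,I(V;X\mid O)$$
for any other observations $O$ such that $g$ is independent of $(V,X,O)$. The right side is the information obtained when $X$ is revealed with probability $p$ and erased otherwise.

By the chain rule, we may replace the observations one at a time without decreasing the information about $V$. In the resulting experiment, each edge is independently *open* with probability $p_{ij}$, and $X_{ij}$ is revealed exactly on the open edges.

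**Step 4: open cycles are short.** The labels along any cycle of edges form a closed walk on the $n$-cycle. A closed walk of length less than $n$ lies in a path, so it crosses every edge an even number of times. The product of the signs $W^-_{l_il_j}$ around such a cycle is therefore one.

Suppose that no open cycle has length $n$ or more. Using a spanning forest, we can then write $W^-_{l_il_j}=\epsilon_i\epsilon_j$ on all open edges, for some signs $\epsilon_i$. Since $(\epsilon_i\xi_i)$ has the law of $(\xi_i)$, the revealed values are independent of $V$.

The matrix $(p_{ij})=s^2B^+$ has norm at most $1/4$. The expected number of open cycles of length $k$ is at most $\operatorname{tr}(s^2B^+)^k\le m4^{-k}$. It follows that
$$I(V;\Theta+U)\le(\log2)\sum_{k\ge n}m4^{-k}\le\frac1{96}.$$
By Pinsker's inequality, the total variation distance between the two mixtures is at most $(2/96)^{1/2}<1/4$. Lemma 4 completes the case $j=1$.

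**Step 5: the other eigenvalues.** A change of sign gives $\mathcal R_j=\mathcal R_{m+1-j}$, so assume $j\le(m+1)/2$. Choose a set $\mathcal I$ of $m-j+1$ indices uniformly. Any given index or pair belongs to $\mathcal I$ with probability at least $1/4$. Testing with a nonnegative top eigenvector of $S$ shows that some $\mathcal I$ has $\|S_{\mathcal I\mathcal I}\|\ge\|S\|/4$.

Put the priors above on this block, and put a large fixed multiple of the identity on its complement. Then $\lambda_j(\Theta)$ is the top eigenvalue of the block, and the observations outside the block carry no information. ∎

### C. Proofs of Corollary 1 and Theorem 3

*Corollary 1.* Under (2), $G$ is positive semi-definite of rank $q$. Thus $\|S\|\ge\|G\|$ and $\|S\|_{HS}\le\|S\|_1=2\operatorname{tr}G\le2q\|G\|$.

Under (3), $m\lambda^2\le\|a\|\|b\|$, so $\|S\|_1\le2\|G\|_1\le2\|a\|\|b\|$. Also $\|S\|\ge a^\top Sb/(\|a\|\|b\|)\ge\|a\|\|b\|/4$. In both cases, apply Theorems 1 and 2. ∎

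*Theorem 3.* Choose a unit vector $x$ with $\mathbb E\|Ux\|^2=\sigma^2$. The linear map $g\mapsto\sum_ag_aA_ax$ has rank at most $m$. After rotating $g$, and adding zero matrices if necessary, we may assume that the vectors $A_ax$ are orthogonal and vanish for $a>m$.

Take $\Theta=s\sum_{a\le m}\xi_aA_a$ with $s=(4m)^{-1/4}$. Then $\|\Theta x\|=s\sigma$, so by symmetry $\lambda_1(\Theta)\ge s\sigma$ with probability at least $1/2$. Even if the shifted Gaussian coefficients are observed directly, the chi-square divergence from $\Theta=0$ is
$$\cosh(s^2)^m-1\le e^{1/8}-1<\tfrac14.$$
Lemma 4 gives $\mathcal R_1\ge c\sigma m^{-1/4}$. Part 1 follows from (1) and (F1).

For uncorrelated entries, (6) and (7) also give $\mathcal R_1\ge c\max_{ij}S_{ij}^{1/2}$. The second bound in (F1) yields $\mathcal R^{\rm sam}\le C(m^{1/4}+\sqrt\ell)\mathcal R_1$, which proves part 2.

In Example 1, $q=2$ and $m\le\|G\|\le\operatorname{tr}G\le3m$. In Example 2, $\|a\|\|b\|\asymp m$. Corollary 1 gives $\mathcal R_1\asymp\mathcal R^{\rm im}\asymp\sqrt m$ in both. In both, the first row of $S$ sums to at least $m^{3/2}/4$. Hence $\mathcal R^{\rm sam}\ge cm^{3/4}$ by (1), and part 2 gives the reverse bound. ∎

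### D. Proofs of Theorems 4 and 5

*Theorem 4.* Let $P$ and $\widehat P$ project onto the spans of the $v_i$ and the $\widehat v_i$. Since $\lambda$ is isolated, the resolvent identity gives $\|\widehat P-P\|=O_p(T^{-1/2})$. Orthonormalizing the vectors $\widehat Pv_i$ gives a basis $\widetilde v_i=v_i+O_p(T^{-1/2})$ of the range of $\widehat P$. Because $(A-\lambda)v_i=0$,
$$\langle\widetilde v_i,(\widehat A-\lambda)\widetilde v_j\rangle=\langle\widetilde v_i,(\widehat A-A)\widetilde v_j\rangle+\langle\widetilde v_i-v_i,(A-\lambda)(\widetilde v_j-v_j)\rangle=[\widehat A-A]_{ij}+O_p(T^{-1}).$$
The same calculation for $A_T$ gives $\sqrt T(\lambda_{T,j}-\lambda)\to\lambda_j(\Theta)$.

In the basis $\widetilde v_i$, the conditional variance operator of $\widehat U'$ converges in probability to that of $U$. After centering at $\lambda I$ and multiplying by $\sqrt T$, the matrix in (4) therefore converges in this basis to $\Theta+U+\mathrm iU'$. Both limits follow from the continuity of $\lambda_j(\cdot)$. ∎

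*Theorem 5.* Let $\Gamma_h$ be the autocovariances of $Z_t$, and put $f(x)=\sum_h\Gamma_he^{-\mathrm ihx}$ and $\widehat\Gamma=T^{-1}\sum_tZ_tZ_t^\top$. Up to an $O_p(T^{-1})$ centering term, $[\widehat A]=\Pi\widehat\Gamma$. Here $\Pi$ is the identity in Section 3.1 and extracts the symmetrized off-diagonal block in Section 3.2. In either case $\Pi$ is onto.

On symmetric matrices, define the positive definite operators
$$\mathsf K_0B=\frac1\pi\int_{-\pi}^{\pi}fBf\,\mathrm dx,\qquad\mathsf K=\Pi\mathsf K_0\Pi^*.$$
Given $\Theta$, put $B=\Pi^*\mathsf K^{-1}\Theta$. Define $\mathbb P_{T,\Theta}$ by replacing $f$ with $f_T=f+2T^{-1/2}fBf$, which is a valid spectral density for large $T$. This changes $\Gamma_0$ by $T^{-1/2}\mathsf K_0B$, so $\sqrt T[A_T-A]=\Theta$.

Let $\Sigma_T(f)$ be the block Toeplitz covariance matrix of $(Z_1,\dots,Z_T)$, and put $\Xi_T=\sqrt T\,\Pi(\widehat\Gamma-\Gamma_0)$. Define an auxiliary law by
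$$\mathrm d\mathbb Q_{T,\Theta}=\exp\{\langle\mathsf K^{-1}\Theta,\Xi_T\rangle-\psi_T\}\,\mathrm d\mathbb P_{T,0},$$
where $\psi_T$ is the normalizing constant. Under this law the scores are Gaussian with covariance
$$\big(\Sigma_T(f)^{-1}-2T^{-1/2}I\otimes B\big)^{-1}=\Sigma_T(f)+2T^{-1/2}\Sigma_T(f)\Sigma_T(Bf)+O(T^{-1}),$$
with the remainder measured in operator norm.

We have $\|\Sigma_T(f)\Sigma_T(Bf)-\Sigma_T(fBf)\|_{HS}=o(\sqrt T)$. For trigonometric polynomials the difference has bounded rank and norm, and the general case follows by uniform approximation. The displayed covariance thus differs from $\Sigma_T(f_T)$ by $o(1)$ in Hilbert–Schmidt norm. Both have eigenvalues bounded away from zero, so the total variation distance between $\mathbb Q_{T,\Theta}$ and the law of the sample under $\mathbb P_{T,\Theta}$ tends to zero.

Expanding the Gaussian determinant gives
$$\psi_T=\sum_{k\ge2}\frac{(2T^{-1/2})^k}{2k}\operatorname{tr}\Sigma_T(Bf)^k\to\tfrac12\langle B,\mathsf K_0B\rangle=\tfrac12\langle\Theta,\mathsf K^{-1}\Theta\rangle.$$
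This convergence of moment generating functions identifies $\mathsf K$ as the variance operator of $U$. The likelihood ratios therefore converge to those of the experiment $\Theta+U$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), $\Xi_T\to_d\Theta+U$ under $\mathbb P_{T,\Theta}$. Contiguity preserves the remaining parts of Assumption 1.

Finally, fix a finite $F$. Truncate $\sqrt T(\delta_T-\lambda)$ to a bounded interval containing all the rescaled targets, which does not increase its loss. Along a subsequence attaining the lower limit, the truncated estimator and $\Xi_T$ converge jointly under $\mathbb P_{T,0}$.

By the third lemma, their joint limit under $\mathbb P_{T,\Theta}$ is obtained by reweighting with a function of the second coordinate alone. The conditional law of the first coordinate given the second is therefore a single randomized estimator based on $\Theta+U$. The bounded risks converge to those of this estimator. Taking the supremum over $F$ completes the proof. ∎

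## References

Abbe, E. & Boix-Adserà, E. (2020), 'An information-percolation bound for spin synchronization on general graphs', *Annals of Applied Probability* **30**, 1066–1090.

Alt, J., Erdős, L. & Krüger, T. (2021), 'Spectral radius of random matrices with independent entries', *Probability and Mathematical Physics* **2**, 221–280.

Bandeira, A. S. & van Handel, R. (2016), 'Sharp nonasymptotic bounds on the norm of random matrices with independent entries', *Annals of Probability* **44**, 2479–2506.

Bordenave, C., Chafaï, D. & García-Zelada, D. (2022), 'Convergence of the spectral radius of a random matrix through its characteristic polynomial', *Probability Theory and Related Fields* **182**, 1163–1181.

Bordenave, C., Coste, S. & Nadakuditi, R. R. (2023), 'Detection thresholds in very sparse matrix completion', *Foundations of Computational Mathematics* **23**, 1619–1743.

Chen, Y., Cheng, C. & Fan, J. (2021), 'Asymmetry helps: Eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices', *Annals of Statistics* **49**, 435–458.

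Dauxois, J., Pousse, A. & Romain, Y. (1982), 'Asymptotic theory for the principal component analysis of a vector random function: Some applications to statistical inference', *Journal of Multivariate Analysis* **12**, 136–154.

Eaton, M. L. & Tyler, D. E. (1991), 'On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix', *Annals of Statistics* **19**, 260–271.

Egorychev, G. P. (1981), 'The solution of van der Waerden's problem for permanents', *Advances in Mathematics* **42**, 299–305.

Falikman, D. I. (1981), 'Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix', *Mathematical Notes* **29**, 475–479.

Holzmann, H. & Wilk, K. (2026), 'Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components', arXiv:2607.01931.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Indiana University.

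Ingster, Y. I. & Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Jin, Y., Musco, C., Sidford, A. & Singh, A. V. (2023), 'Moments, random walks, and limits for spectrum approximation', *Proceedings of the 36th Conference on Learning Theory*.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.

Pisier, G. (1996), 'The operator Hilbert space OH, complex interpolation and tensor norms', *Memoirs of the American Mathematical Society* **122**(585).

Polyanskiy, Y. & Wu, Y. (2020), 'Application of the information-percolation method to reconstruction problems on graphs', *Mathematical Statistics and Learning* **2**, 1–24.

Sinkhorn, R. (1964), 'A relationship between arbitrary positive matrices and doubly stochastic matrices', *Annals of Mathematical Statistics* **35**, 876–879.

Stefanski, L. A. (1989), 'Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models', *Communications in Statistics: Theory and Methods* **18**, 4335–4358.

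Thépaut, S. & Verzelen, N. (2021), 'Optimal estimation of Schatten norms of a rectangular matrix', arXiv:2111.13551.

Tropp, J. A. (2015), 'An introduction to matrix concentration inequalities', *Foundations and Trends in Machine Learning* **8**, 1–230.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Vesentini, E. (1968), 'On the subharmonicity of the spectral radius', *Bollettino dell'Unione Matematica Italiana* (4) **1**, 427–429.
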